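# The Evaluative Advantage of Novel Alternatives Under Weighted Averaging and After Entry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Le Mens, Kareev and Avrahami proposed that adaptive sampling favors a new alternative over an older one with the same payoff distribution. Their formal analysis covers only the period of entry, and only learners who remember a single payoff. We remove each of these restrictions. At entry, we consider monotone sampling rules with an independence property that logistic and greedy choice satisfy. For symmetric unimodal payoffs, the advantage holds for every sequence of learning rates. For log-concave payoffs, we find its exact worst case. For arbitrary payoffs, it holds under any monotone updating rule if initial estimates are drawn from a stationary distribution of that rule. After entry, we prove that the advantage never reverses under last-payoff updating and Luce choice, whatever the payoffs and the competitors. This fails for every constant learning rate below one. We also show that the original statement is false for three alternatives unless the sampling rule is restricted.

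**Keywords:** Adaptive Sampling, Novelty, Delta Rule, Multi-Armed Bandits, Stochastic Orders.

## INTRODUCTION

When does learning from experience favor a newcomer, and for how long? A learner who avoids disappointing alternatives leaves her low estimates uncorrected (Denrell, 2005). Le Mens, Kareev and Avrahami (2015; henceforth LKA) observed that this should benefit a new alternative, Alt. $N$, relative to an old alternative, Alt. 1, with the same payoff distribution. Write $\hat Q_{k,t}$ for the quality estimate of Alt. $k$ at the start of period $t$. Their Theorem 1 asserts that

$$P[\hat Q_{N,t}>\hat Q_{1,t}]\ \ge\ P[\hat Q_{N,t}<\hat Q_{1,t}]. \tag{1}$$

Their argument treats only the entry period $t=\tau$, before the newcomer has ever been chosen. It also requires each estimate to equal the last observed payoff. LKA describe the proof as intractable without that assumption, and they study both weighted averages and later periods by simulation.

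Two lines of later work come close to these questions. The first concerns bias in bandit experiments. Nie, Tian, Taylor and Zou (2018) and Shin, Ramdas and Rinaldo (2019) show that optimistic sampling biases sample means downward. Shin, Rinaldo and Ramdas (2020) extend this to averages of monotone functions of the payoffs. These results concern expected averages and do not determine which of two estimates is more often the larger. The second line concerns the frequency of underestimation. Denrell (2024) shows that most averaging learners underestimate an alternative with symmetric unimodal payoffs, in a model with a single adaptive decision. Neither line compares alternatives that enter at different times and then compete.

In this paper, we prove (1) at entry for weighted averages of symmetric unimodal payoffs, after any number of adaptive decisions. We also give an exact criterion for log-concave payoffs, and a result for arbitrary payoffs under a condition on initial estimates. We then prove (1) in every period after entry, for last-payoff learners who use a Luce rule. Finally, we give counterexamples that mark the limits of these results.

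## THE QUALITY ESTIMATION MODEL – ANALYSIS AT ENTRY

In each period an individual selects one of $K\ge2$ alternatives. Alt. $N$ joins them at the start of period $\tau$. We call Alts. $2,\dots,K$ the *competitors*. We write $U\le_{st}V$ if $E\varphi(U)\le E\varphi(V)$ for all bounded nondecreasing $\varphi$.

### Model [METHODS]

**Payoff Distributions.** Alts. 1 and $N$ have the same payoff distribution function $F$. The competitors' payoff distributions are arbitrary. All payoff draws and initial estimates are independent.

**Initial Quality Estimates.** Except in Theorem 2, the initial estimates of Alts. 1 and $N$ are draws from $F$, as in LKA.

**Estimate Updating.** An estimate changes only when its alternative is selected. Let $Z_0$ be the initial estimate of Alt. 1, and $Z_n$ its estimate after the payoffs $X_1,\dots,X_n$. Under *weighted averaging*,

$$Z_n=(1-b_n)Z_{n-1}+b_nX_n,$$

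with fixed weights $b_n\in(0,1]$. This includes the delta rule ($b_n=b$), the sample mean ($b_n=1/(n+1)$) and last-payoff updating ($b_n=1$). A competitor's estimate may be any function of its own initial estimate and observed payoffs. All rules are Borel measurable.

**Sampling Rule.** We call the rule used before period $\tau$ *regular* if it has two properties.

- **(S1)** Alt. 1 is selected in period $t$ with a probability $p_t(q_1,\dots,q_K)$ that is nondecreasing in its estimate $q_1$.
- **(S2)** Given that Alt. 1 is not selected, the choice among the competitors follows a fixed, possibly randomized, rule that depends only on their estimates.

These parallel the two conditions of Nie et al. (2018). Property (S2) is automatic when $K=2$. For every $K$, greedy choice with uniform tie-breaking is regular. So is the logistic rule, which selects Alt. $k$ with probability proportional to $e^{sq_k}$, where $s>0$. LKA do not impose (S2), but Proposition 4(a) shows that their statement needs some such condition.

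### Main Formal Results [RESULTS]

Let $Y$ be a draw from $F$ that is independent of $Z_0,Z_1,\dots$. When $F$ has a density, ties at entry have probability zero, so (1) says that the newcomer leads with probability at least $1/2$.

**Theorem 1:** *Assume weighted averaging with any weights, and a regular sampling rule.*

*(a) If $F$ has a symmetric unimodal density, then*
$$P[\hat Q_{N,\tau}>\hat Q_{1,\tau}]\ge 1/2.$$
*The inequality is strict under the logistic rule when $\tau\ge2$.*

*(b) If $F$ has a log-concave density, symmetric or not, then*
$$P[\hat Q_{N,\tau}>\hat Q_{1,\tau}]\ \ge\ \min_{0\le n<\tau}P[Y>Z_n]\ \ge\ 1/e.$$
*For each $F$, $\tau$ and sequence of weights, some regular rule attains the first bound. The constant $1/e$ cannot be increased.*

The next result places no restriction on payoffs and allows nonlinear updating. It restricts the initial estimates instead.

**Theorem 2:** *Let $F$ be arbitrary, and let $Z_n=u(Z_{n-1},X_n)$ with $u$ nondecreasing in its first argument. Suppose the initial estimates of Alts. 1 and $N$ have a common distribution for which $Z_1\le_{st}Z_0$. Then, for every regular rule and every $\tau$,*
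$$\hat Q_{1,\tau}\le_{st}\hat Q_{N,\tau},$$
*and (1) holds at $t=\tau$. Conversely, if this stochastic ordering holds for every regular rule and every $\tau$, then $Z_1\le_{st}Z_0$.*

**Proofs:** See the Supplemental Material.

### Discussion

LKA simulate uniform payoffs, the delta rule and logistic choice. Theorem 1(a) proves the advantage at entry in that model for all $b$, $s$ and $\tau\ge2$, with any competitors.

By Theorem 1(b), for log-concave payoffs, (1) holds at entry under every regular rule *if and only if* it holds for every fixed sample size below $\tau$. For example, write $Z_n=a_0Z_0+\sum_{i=1}^n a_iX_i$, where the $a_i$ are nonnegative and sum to one. If payoffs are negatives of exponential variables, then
$$P[Y>Z_n]=1-\prod_i(1+a_i)^{-1}\ge1/2,$$
so (1) holds at entry although payoffs are skewed. If payoffs are exponential, the probability is $\prod_i(1+a_i)^{-1}$, which is below $1/2$ whenever two of the $a_i$ are positive. Symmetry therefore cannot simply be deleted from part (a).

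Any stationary distribution of the updating rule satisfies the condition of Theorem 2. For the delta rule and payoffs with a finite mean, this is the distribution of $\sum_{i\ge0}b(1-b)^iX_{i+1}$, which is unbiased. At $b=1$ it equals $F$, and we recover the theorem of LKA for regular rules.

## THE QUALITY ESTIMATION MODEL – ANALYSIS AFTER ENTRY

After entry, the newcomer is sampled adaptively too. The two estimates also become dependent, because selecting one alternative means passing over the other. A comparison of their marginal distributions no longer suffices for (1).

### Model [METHODS]

**Estimate Updating.** Alts. 1 and $N$ start from draws from $F$ and use last-payoff updating. The competitors remain arbitrary.

**Sampling Rule.** The individual uses a *Luce rule* throughout: she selects an available Alt. $k$ with probability proportional to $w_k(q_k)\in(0,\infty)$. Alts. 1 and $N$ share a nondecreasing weight function $w_1=w_N=w$. The logistic rule is the case $w_k(q)=e^{sq}$.

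### Main Formal Results [RESULTS]

**Theorem 3:** *Assume last-payoff updating and a Luce rule as above. For every $F$ and every period $t\ge\tau$:*

*(a) $\hat Q_{1,t}\le_{st}\hat Q_{N,t}$;*

*(b) $P[\hat Q_{N,t}>\hat Q_{1,t}]\ge P[\hat Q_{N,t}<\hat Q_{1,t}]$;*

*(c) Alt. $N$ is at least as likely as Alt. 1 to be selected in period $t$.*

*If $\tau\ge2$ and $w(X_1)$ is not almost surely constant, then (b) and (c) are strict. The weak inequalities also hold if Alt. 1 and the competitors enter at arbitrary fixed periods, with Alt. 1 entering no later than Alt. $N$.*

The following counterexamples show what happens when assumptions are removed.

**Proposition 4:**

*(a) Let $K=3$, with uniform payoffs and last-payoff updating. For every $\varepsilon>0$, there are an entry time $\tau$ and a sampling rule, with each selection probability strictly increasing in that alternative's own estimate, such that $P[\hat Q_{N,\tau}>\hat Q_{1,\tau}]<\varepsilon$.*

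*(b) Theorem 1(a) is false if unimodality is omitted.*

*(c) Let Alts. 1 and $N$ have standard normal payoffs and use the delta rule with any $b\in(0,1)$. There are a logistic rule and a competitor for which (1) fails with $\tau=2$ and $t=3$.*

**Proofs:** See the Supplemental Material.

### Discussion

Theorem 3 applies to every pair in a sequence of entrants with the same $F$ and $w$. In every period, their estimates and their selection probabilities are therefore ordered by date of entry, with the newest on top.

Together, Theorem 3 and Proposition 4(c) show that $b=1$ is the only constant learning rate for which the advantage persists in all environments with normal payoffs and logistic choice.

Proposition 4(a) points to a gap in the original proof. That proof infers that the *marginal* probability of selecting Alt. 1 increases in its estimate. The inference can fail, because the competitors' estimates become correlated with that estimate. The logistic model simulated by LKA is regular, so the counterexample does not affect it.

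## GENERAL DISCUSSION AND CONCLUSION

The existence of the advantage and its persistence rest on different conditions. At entry, with regular sampling and symmetric unimodal payoffs, the advantage holds however long the learner's memory is. After entry, memory matters. With weighted averaging, the newcomer's initial estimate is more variable than the incumbent's. Its lead is then more easily lost to a further observation, which is what drives Proposition 4(c). We leave open the question of when stationary initial estimates restore persistence for $b<1$.

## SUPPLEMENTAL MATERIAL: PROOF OF THEOREM 1

We first express the number of times Alt. 1 is sampled as a monotone function of its estimates. We then remove its dependence on these estimates one at a time, starting with the last.

Let $T=\tau-1$. A *monotone stopping rule* is a Borel function $M:\mathbb R^{T+1}\to\{0,\dots,T\}$ with two properties: it is nondecreasing in each coordinate, and whether $M(z_0,\dots,z_T)=n$ depends only on $z_0,\dots,z_n$. The first lemma adapts the coupling of Nie et al. (2018) and Shin et al. (2019). It applies in the settings of both Theorems 1 and 2.

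**Lemma 5:** *Under a regular rule, $\hat Q_{1,\tau}$ has the distribution of $Z_{M(Z_0,\dots,Z_T)}$, where $M$ is a random monotone stopping rule that is independent of $(Z_n)$.*

**Proof:** By (S2), we can generate in advance the competitors' estimates $R_j$ after $j$ selections of competitors, for $j=0,1,\dots$, independently of $(Z_n)$. Let $U_1,\dots,U_T$ be further independent variables, uniform on $(0,1)$. Define $m_1=0$ and
$$m_{t+1}=m_t+\mathbf 1\{U_t\le p_t(z_{m_t},R_{t-1-m_t})\},\qquad M(z)=m_\tau.$$
Substituting $z_n=Z_n$ reproduces the model.

The recursion does not use $z_{n+1},z_{n+2},\dots$ until the count exceeds $n$. This gives the stopping property.

Now let $z\le z'$ coordinatewise, and suppose the corresponding counts satisfy $m_t\le m'_t$. If $m_t<m'_t$, then $m_{t+1}\le m_t+1\le m'_{t+1}$. If $m_t=m'_t$, then (S1) gives $m_{t+1}\le m'_{t+1}$. By induction, $M(z)\le M(z')$. *QED.*

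For $n\le k\le T$, define
$$H_{n,k}(z)=E[F(Z_k)\mid Z_n=z],$$
by running the updating recursion from $z$. Under the assumptions of Theorem 1, these functions are continuous and nondecreasing. In the symmetric case, we translate payoffs so that the center of symmetry is zero.

We use three classical facts.

1. Log-concave densities are closed under convolution, and so are symmetric unimodal densities.
2. If $W$ is symmetric and unimodal about zero, or $W=0$, then $P[|W+x|\le z]$ is a nonincreasing function of $|x|$. This underlies the peakedness comparisons of Birnbaum (1948). Denrell (2024) uses a similar comparison.
3. Write $U\le_dV$ if the quantile function of $V$ minus that of $U$ is nondecreasing. If $W$ has a log-concave density and is independent of $U$ and $V$, then $U\le_dV$ implies $U+W\le_dV+W$. In particular, $W\le_dW+V$ for every independent $V$ (Lewis & Thompson, 1981; Shaked & Shanthikumar, 2007, Section 3.B).

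**Lemma 6:** *Let $n\le k<l\le T$.*

*(a) In the symmetric unimodal case, $H_{n,k}(-z)=1-H_{n,k}(z)$, and likewise for $H_{n,l}$. Moreover, $H_{n,l}\le H_{n,k}$ on $[0,\infty)$ and $H_{n,l}\ge H_{n,k}$ on $(-\infty,0]$.*

*(b) In the log-concave case,*
$$z<z'\ \text{ and }\ H_{n,l}(z')>H_{n,k}(z')\quad\Longrightarrow\quad H_{n,l}(z)\ge H_{n,k}(z). \tag{2}$$

**Proof:** The identity in (a) follows by symmetry. If $b_i=1$ for some $n<i\le l$, then $H_{n,l}$ is constant, and it equals $1/2$ in case (a). Both claims then follow because $H_{n,k}$ is nondecreasing.

Otherwise, let $A_j=\prod_{i=n+1}^j(1-b_i)>0$ for $n\le j\le l$. Since
$$\frac{Z_j}{A_j}=Z_n+\sum_{i=n+1}^j\frac{b_i}{A_i}X_i,$$
$H_{n,j}$ is the distribution function of
$$V_j=\frac{Y}{A_j}-\sum_{i=n+1}^j\frac{b_i}{A_i}X_i.$$
We can write $V_k=Y/A_k+W$ and $V_l=Y/A_l+W+W'$, where $Y,W,W'$ are independent and $A_l\le A_k$. Here $W=0$ if $k=n$.

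In case (a), Facts 1 and 2 give, for $z\ge0$,
$$P[|V_k|\le z]\ \ge\ P[|Y/A_l+W|\le z]\ \ge\ P[|V_l|\le z].$$
The first step conditions on $Y$ and the second on $W'$. The claim follows by symmetry.

In case (b), $Y/A_k\le_dY/A_l$, so Facts 1 and 3 give
$$V_k\ \le_d\ Y/A_l+W\ \le_d\ V_l.$$
If (2) failed, we could choose $\alpha<\beta$ with
$$H_{n,l}(z)<\alpha<H_{n,k}(z)\le H_{n,k}(z')<\beta<H_{n,l}(z').$$
The quantile of $V_l$ would then be above that of $V_k$ at level $\alpha$ and below it at level $\beta$. This contradicts $V_k\le_dV_l$. *QED.*

The next lemma replaces a monotone decision by a constant one. Dominance arguments of this kind are known in monotone decision theory (see Quah & Strulovici, 2009). To iterate the argument, we also need the constant to depend monotonically on the decision it replaces.

**Lemma 7:** *Fix $n$, write $H_k=H_{n,k}$, and assume (2) for all $n\le k<l\le T$. Let $\mu:\mathbb R\to\{n,\dots,T\}$ be nondecreasing. Call $k\in\{n,\dots,T\}$ improvable if there are $l>k$ and $z'$ with $\mu(z')\ge l$ and $H_l(z')>H_k(z')$. Let $\kappa(\mu)$ be the smallest index that is not improvable. Then*
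$$H_{\mu(z)}(z)\le H_{\kappa(\mu)}(z)\quad\text{for all }z,$$
*and $\mu\le\mu'$ implies $\kappa(\mu)\le\kappa(\mu')$.*

**Proof:** The index $T$ is not improvable, so $\kappa=\kappa(\mu)$ exists. Increasing $\mu$ can only enlarge the set of improvable indices. This proves the last claim.

Fix $z$. If $\mu(z)\ge\kappa$, the inequality holds because $\kappa$ is not improvable.

Otherwise, take any $k$ with $\mu(z)\le k<\kappa$. It is improvable, with some witness $(l,z')$. Since $\mu(z')>\mu(z)$, we have $z'>z$. If $l>\kappa$, then
$$H_\kappa(z')\ge H_l(z')>H_k(z'),$$
because $\kappa$ is not improvable, so we may replace $l$ by $\kappa$. Thus (2) gives $H_k(z)\le H_l(z)$ for some $l$ with $k<l\le\kappa$. Starting from $k=\mu(z)$ and repeating this step, we reach $\kappa$. *QED.*

We can now prove the theorem. Since $\hat Q_{N,\tau}$ is an independent draw from the continuous distribution $F$, Lemma 5 gives
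$$P[\hat Q_{N,\tau}>\hat Q_{1,\tau}]=1-EF(Z_M).$$
Condition on the random rule $M$, so that it is a fixed monotone stopping rule.

**Inductive step:** Suppose $M$ depends only on $(x,z_n)$, where $x=(z_0,\dots,z_{n-1})$. We construct a monotone stopping rule $M'$ that depends only on $x$ and satisfies
$$EF(Z_M)\le EF(Z_{M'}). \tag{3}$$

By the stopping property, there are two cases for each $x$.

- $M(x,\cdot)$ is a constant smaller than $n$. Let $M'(x)$ be that constant.
- $M(x,\cdot)$ takes its values in $\{n,\dots,T\}$. Let $M'(x)=M(x,0)$ for part (a), and $M'(x)=\kappa(M(x,\cdot))$ for part (b).

The values below $n$ are unchanged, so $M'$ has the stopping property. If the second case holds at $x$, it holds at every $x'\ge x$. Within each case $M'$ is nondecreasing, by the monotonicity of $M$ and Lemma 7. Hence $M'$ is nondecreasing.

The rule $M'$ is also Borel. In part (b), this is because the $H_k$ are continuous and $\mu$ is nondecreasing, so the witness $z'$ in Lemma 7 can always be taken rational.

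In the second case, Lemma 6(a) for part (a), and Lemma 7 for part (b), give
$$H_{n,M(x,z)}(z)\le H_{n,M'(x)}(z)\quad\text{for all }z.$$
The two sides are the conditional expectations of $F(Z_M)$ and $F(Z_{M'})$ given $(Z_0,\dots,Z_n)=(x,z)$. In the first case, $Z_M=Z_{M'}$. This proves (3).

**Part (a):** Apply the step for $n=T,\dots,1$. The resulting rule is $M_0(z_0)=M(z_0,0,\dots,0)$. Let $f$ be the payoff density, and write $H_k=H_{0,k}$. By symmetry,
$$EF(Z_M)\le EH_{M_0(Z_0)}(Z_0)=\frac12-\int_0^\infty\big[H_{M_0(-z)}(z)-H_{M_0(z)}(z)\big]f(z)\,dz.$$
The bracket is nonnegative by Lemma 6(a). This proves the weak inequality.

When $M_0(-z)=0<M_0(z)$, the bracket is at least
$$H_0(z)-H_1(z)\ \ge\ F(z)-F((1-b_1)z)\ \ge\ b_1zf(z),$$
by Fact 2 and unimodality. Let
$$\nu(z)=P[M_0(z)=0]=E\prod_{t=1}^T\big(1-p_t(z,R_{t-1})\big).$$
Averaging over the random rule yields
$$P[\hat Q_{N,\tau}>\hat Q_{1,\tau}]\ \ge\ \frac12+b_1\int_0^\infty[\nu(-z)-\nu(z)]\,z\,f(z)^2\,dz.$$
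Under the logistic rule with $T\ge1$, $\nu$ is strictly decreasing, so the integral is positive.

**Part (b):** Apply the step for $n=T,\dots,0$. The resulting rule is constant, so
$$EF(Z_M)\le\max_{0\le n\le T}EF(Z_n).$$
Averaging over the random rule gives the first bound. It is attained by selecting Alt. 1 in exactly the first $n$ periods, for a minimizing $n$.

The variable $Y-Z_n$ has mean zero and a log-concave density. A variable with a log-concave density exceeds its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász & Vempala, 2007). This gives the second bound. Finally, for exponential payoffs and the sample mean,
$$P[Y>Z_n]=\Big(1+\frac1{n+1}\Big)^{-(n+1)}\longrightarrow\frac1e.$$
*QED.*

## SUPPLEMENTAL MATERIAL: PROOF OF THEOREM 2

The following lemma is related to the fact that dependence in a stationary monotone Markov chain decreases with the lag (Fang, Hu & Joe, 1994).

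**Lemma 8:** *Under the assumptions of Theorem 2, let $G\ge0$ be bounded, Borel and nondecreasing in each coordinate. Let $\varphi$ be bounded and nondecreasing. Then, for every $n\ge0$,*
$$E\big[G(Z_0,\dots,Z_n)\,(\varphi(Z_{n+1})-\varphi(Z_n))\big]\le0.$$

**Proof:** We use induction on $n$. Up to a constant, $\varphi$ is an integral of indicators of upper half-lines. It is therefore enough to treat one such indicator, with endpoint $y$.

If $\varphi(Z_{n+1})-\varphi(Z_n)$ is positive, then $Z_n\le y$. If it is negative, then $Z_n\ge y$. The expectation is therefore at most
$$E\big[G(Z_0,\dots,Z_{n-1},y)\,(\varphi(Z_{n+1})-\varphi(Z_n))\big]. \tag{4}$$

**Base case:** For $n=0$, (4) equals $G(y)\,(E\varphi(Z_1)-E\varphi(Z_0))\le0$.

**Inductive step:** Let $n\ge1$ and $\tilde\varphi(z)=E\varphi(u(z,X_1))$. This function is bounded and nondecreasing. By the Markov property, (4) equals
$$E\big[G(Z_0,\dots,Z_{n-1},y)\,(\tilde\varphi(Z_n)-\tilde\varphi(Z_{n-1}))\big],$$
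which is nonpositive by the induction hypothesis. *QED.*

Condition on the rule $M$ of Lemma 5. We have
$$\varphi(Z_M)-\varphi(Z_0)=\sum_{n=0}^{T-1}\mathbf 1\{M>n\}\,(\varphi(Z_{n+1})-\varphi(Z_n)).$$
Each indicator is a nondecreasing function of $Z_0,\dots,Z_n$. Lemma 8 thus gives
$$E\varphi(\hat Q_{1,\tau})\le E\varphi(Z_0)=E\varphi(\hat Q_{N,\tau}),$$
which is the stochastic ordering.

Now take $\varphi(z)=E\,\mathrm{sign}(z-\hat Q_{N,\tau})$. Then $E\varphi(Z_0)=0$, and (1) follows because the two estimates are independent at entry. For the converse, take $\tau=2$ and always select Alt. 1 in period 1. *QED.*

## SUPPLEMENTAL MATERIAL: PROOF OF THEOREM 3

We embed the choices in continuous time, as Athreya and Karlin (1968) do for urns. The waiting times between selections of Alt. 1, or of Alt. $N$, then have a log-convex density. Brown (1980) proved monotonicity results for a single renewal process of this kind. Here we must compare two such processes given their superposition.

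Give each period a duration that is exponential, with rate equal to the current total weight of the available alternatives. Given the past, let this duration be independent of the choice. The choice and the update take place at the end of the period. This leaves the distribution of choices and estimates unchanged. Given the past, the joint density of duration $\ell$ and choice $k$ is
$$w_k(q_k)\prod_{j\text{ available}}e^{-w_j(q_j)\ell}. \tag{5}$$

Fix $t\ge\tau$. Let $\mathcal R$ record the durations of periods $1,\dots,t-1$ and everything about the competitors up to then: their initial estimates, when each was selected, and their payoffs. The record reveals when one of Alts. 1 and $N$ was selected but, after entry, not which one. It determines the following clock times:

- $\sigma_{-1}$, when Alt. 1 acquired the estimate it holds at the start of period $\tau$;
- $\sigma_0$, the start of period $\tau$;
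- $\sigma_1,\dots,\sigma_m$, the selections of Alt. 1 or Alt. $N$ in periods $\tau,\dots,t-1$, where $m\ge0$;
- $\theta$, the start of period $t$.

Almost surely, $\sigma_{-1}\le\sigma_0<\sigma_1<\dots<\sigma_m\le\theta$. Define
$$g(\ell)=\int w(x)e^{-w(x)\ell}\,dF(x),\qquad S(\ell)=\int e^{-w(x)\ell}\,dF(x)=\int_\ell^\infty g(v)\,dv.$$

For $\ell>0$, $g(\ell)$ is finite and positive. The second derivative of $\log g$ is the variance of $w$ under the distribution proportional to $we^{-w\ell}dF$. Hence $g$ is log-convex, and
$$v\mapsto \frac{g(v-\alpha)}{g(v-\beta)}\ \text{ is nondecreasing on }(\beta,\infty)\text{ whenever }\alpha\le\beta. \tag{6}$$
This ratio is strictly increasing if $\alpha<\beta$ and $w(X_1)$ is not almost surely constant.

An *assignment* gives index $-1$ to Alt. 1, index $0$ to Alt. $N$, and each later index to one of the two. Its *weight* is the product of $g(\sigma_j-\sigma_i)$ over all pairs $i<j$ of successive indices of the same alternative.

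**Lemma 9:** *Given $\mathcal R$, consider an assignment of $-1,\dots,m$ in which the last indices of Alts. $N$ and 1 are $i$ and $j$. Its probability is proportional to its weight times $S(\theta-\sigma_i)S(\theta-\sigma_j)$. Given also the assignment, $(\hat Q_{N,t},\hat Q_{1,t})$ is distributed as $(\xi_i,\xi_j)$, where the $\xi_k$ are independent with distributions*
$$e^{-w(x)(\theta-\sigma_k)}\,dF(x)\big/S(\theta-\sigma_k).$$

**Proof:** Multiply (5) over periods $1,\dots,t-1$, include the distributions of the payoffs and initial estimates, and group the factors by alternative. The competitors' factors depend only on $\mathcal R$.

An estimate $x$ of Alt. 1 or Alt. $N$ that is held for a time $\ell$ and then replaced contributes $w(x)e^{-w(x)\ell}dF(x)$. Under last-payoff updating, $x$ occurs in no other factor, so this contribution integrates to $g(\ell)$. For estimates replaced before entry, the result depends only on $\mathcal R$. The other replaced estimates produce the weight of the assignment.

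Finally, an estimate acquired at $\sigma_k$ and still held at $\theta$ contributes $e^{-w(x)(\theta-\sigma_k)}dF(x)$. Normalizing proves both claims. *QED.*

For $0\le k\le m$ and $-1\le j<k$, consider assignments of the indices $-1,\dots,k$ only. Let $a_k(j)$ be the total weight of those in which Alt. $N$ has last index $k$ and Alt. 1 has last index $j$. Let $a'_k(j)$ be the total weight of those in which these two last indices are exchanged. Put
$$d_k(j)=a_k(j)-a'_k(j),\qquad J_k(v)=\sum_{j=-1}^{k-1}d_k(j)\,g(v-\sigma_j)\quad(v>\sigma_k).$$

**Lemma 10:** *For $0\le k\le m$, we have $J_k\ge0$, and $d_k(j)\le0$ for $0\le j<k$. If $\sigma_{-1}<\sigma_0$ and $w(X_1)$ is not almost surely constant, then $J_k>0$.*

**Proof:** We prove by induction the sign claim for $d_k$, together with the claim that
$$L_k(v)=J_k(v)/g(v-\sigma_k)$$
is nonnegative and nondecreasing on $(\sigma_k,\infty)$.

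**Base case:** We have $d_0(-1)=1$, so $L_0(v)=g(v-\sigma_{-1})/g(v-\sigma_0)$. The claim follows from (6).

**Inductive step:** Let $\gamma=g(\sigma_{k+1}-\sigma_k)$. Index $k+1$ goes either to the owner of index $k$ or to the other alternative. Hence
$$a_{k+1}(j)=\gamma\,a_k(j)\quad(j<k),\qquad a_{k+1}(k)=\sum_{j<k}a'_k(j)\,g(\sigma_{k+1}-\sigma_j).$$
The same equations hold with $a$ and $a'$ exchanged. Subtracting gives
$$d_{k+1}(j)=\gamma\,d_k(j)\quad(j<k),\qquad d_{k+1}(k)=-J_k(\sigma_{k+1})\le0.$$
This proves the sign claim. It also gives
$$J_{k+1}(v)=\gamma J_k(v)-J_k(\sigma_{k+1})\,g(v-\sigma_k),$$
which can be written as
$$L_{k+1}(v)=\gamma\,\big[L_k(v)-L_k(\sigma_{k+1})\big]\,\frac{g(v-\sigma_k)}{g(v-\sigma_{k+1})}.$$
For $v>\sigma_{k+1}$, the bracket is nonnegative and nondecreasing by the induction hypothesis. The ratio is positive and nondecreasing by (6). This completes the induction.

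Under the additional assumptions, $L_0$ is positive and strictly increasing. The last formula passes both properties from $L_k$ to $L_{k+1}$. *QED.*

We can now prove the theorem. Let $\psi(x,y)$ be bounded and nondecreasing in $x$, with $\psi(x,y)=-\psi(y,x)$. It may depend on $\mathcal R$. For fixed $\mathcal R$ and $j<m$, put $\Psi_j=E\psi(\xi_m,\xi_j)$.

Since $w$ is nondecreasing, the likelihood ratio of $\xi_j$ to $\xi_{-1}$ is nondecreasing. Thus $\xi_{-1}\le_{st}\xi_j$. As $\psi$ is nonincreasing in $y$, this gives $\Psi_j\le\Psi_{-1}$.

Next, let $\alpha=\theta-\sigma_m$ and $\beta=\theta-\sigma_{-1}\ge\alpha$. Then
$$S(\alpha)S(\beta)\Psi_{-1}=\iint_{x>y}\psi(x,y)\big[e^{-\alpha w(x)-\beta w(y)}-e^{-\beta w(x)-\alpha w(y)}\big]dF(x)\,dF(y)\ \ge\ 0, \tag{7}$$
because both factors of the integrand are nonnegative.

By Lemmas 9 and 10, there is a constant $C>0$, depending on $\mathcal R$, such that
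$$
\begin{aligned}
E[\psi(\hat Q_{N,t},\hat Q_{1,t})\mid\mathcal R]
&=C\sum_{j=-1}^{m-1}d_m(j)\,S(\theta-\sigma_j)\,\Psi_j\\
&\ge C\,\Psi_{-1}\sum_{j=-1}^{m-1}d_m(j)\,S(\theta-\sigma_j)\\
&=C\,\Psi_{-1}\int_\theta^\infty J_m(v)\,dv\ \ge\ 0.
\end{aligned}
$$
We now average over $\mathcal R$, with three choices of $\psi$.

- For (a), take $\psi(x,y)=\varphi(x)-\varphi(y)$ with $\varphi$ bounded and nondecreasing.
- For (b), take $\psi(x,y)=\mathrm{sign}(x-y)$.
- For (c), take $\psi(x,y)=(w(x)-w(y))/(w(x)+w(y)+\rho)$. Here $\rho$ is the competitors' total weight in period $t$, which $\mathcal R$ determines.

Under the conditions for strictness, a competitor is selected in period $\tau-1$ with positive probability. On that event $\sigma_{-1}<\sigma_0$, so $J_m>0$ and $\beta>\alpha$. For the last two choices of $\psi$, the integrand in (7) is then positive wherever $w(x)>w(y)$, which is a set of positive measure. Hence (b) and (c) are strict.

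Finally, suppose that Alt. 1 and the competitors enter at other fixed periods, with some alternative available from period 1. Their entry times on the clock are determined by $\mathcal R$. The proof of the weak inequalities therefore applies unchanged. *QED.*

## SUPPLEMENTAL MATERIAL: PROOF OF PROPOSITION 4

**Part (a):** Let all payoffs be uniform on $[0,1]$, and fix $\delta\in(0,1)$. Let
$$B=\{q_1>1-\delta,\ q_2\le1/2\}.$$
Select Alts. 1, 2 and 3 with probabilities
$$p^1=\tfrac12\mathbf 1\{q_2>1/2\},\qquad p^2=\tfrac12\mathbf 1\{q\notin B\},\qquad p^3=1-p^1-p^2.$$
Each $p^k$ is nondecreasing in $q_k$. The set $B$ is absorbing, because only Alt. 3 is selected there.

From any state outside $B$, the following three steps lead into $B$:

1. Alt. 2 is selected and pays more than $1/2$.
2. Alt. 1 is selected and pays more than $1-\delta$.
3. Alt. 2 is selected and pays at most $1/2$.

This sequence has probability $\delta/32$. So the probability of being in $B$ tends to one, and $P[\hat Q_{N,\tau}>\hat Q_{1,\tau}]<2\delta$ for some $\tau$.

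Now mix this rule with a logistic rule, giving the latter weight $\delta/\tau$. Each selection probability becomes strictly increasing in the alternative's own estimate. The probability of any event up to entry changes by at most $\delta$. Taking $3\delta\le\varepsilon$ proves the claim.

**Part (b):** Let $K=2$, and let $F$ be uniform on $[-2,-1]\cup[1,2]$. Take $b_i=1/(i+1)$ for $i\le n$, $b_{n+1}=3/4$ and $\tau=n+2$. Select Alt. 1 in each of the first $n$ periods, and in period $n+1$ exactly when its estimate is positive. This rule is regular.

The density of $Y-\frac34X_{n+1}$ is continuous, even and positive at zero. Hence there is a constant $c>0$, independent of $n$, such that
$$E[F(Z_{n+1})\mid Z_n=z]\ge\tfrac12+cz\qquad(0\le z\le2).$$
Also, $F(z)\le\frac12+\mathbf 1\{z>1\}$, and $EF(Z_n)=\frac12$ by symmetry. Therefore
$$P[\hat Q_{N,\tau}<\hat Q_{1,\tau}]-\tfrac12=E\big[(F(Z_{n+1})-F(Z_n))\mathbf 1\{Z_n>0\}\big]\ge c\,E\max(Z_n,0)-P[Z_n>1].$$
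By the central limit theorem, the first term on the right is at least a constant times $n^{-1/2}$. By Chebyshev's inequality, the second is $O(1/n)$. The difference is positive for large $n$.

**Part (c):** Let $K=2$ and $\tau=2$, and let Alt. 2 have a sure payoff and estimate $c$. Let $c\to-\infty$, and then let $s\to\infty$. By dominated convergence, the probabilities in (1) tend to those of the following process: Alt. 1 is selected in period 1, and whichever of Alts. 1 and $N$ has the higher estimate is selected in period 2. It suffices to show that (1) fails strictly for this process.

Put $a=1-b$. At entry, the newcomer's estimate $Y$ is standard normal. The estimate $Z$ of Alt. 1 is independent of $Y$ and normal, with mean zero and variance $v=a^2+b^2<1$. Let $X$ be the payoff in period 2, and define
$$D=Y-Z,\qquad D_N=aY+bX-Z,\qquad D_1=Y-aZ-bX.$$
The difference $\hat Q_{N,3}-\hat Q_{1,3}$ equals $D_N$ if $D>0$, and $D_1$ if $D<0$.

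Let $\vartheta_N$ and $\vartheta_1$ be the arccosines of the correlations of $D$ with $D_N$ and with $D_1$. The bivariate normal orthant formula gives
$$P[\hat Q_{N,3}>\hat Q_{1,3}]=\tfrac12-P[D>0>D_N]+P[D<0<D_1]=\frac12-\frac{\vartheta_N-\vartheta_1}{2\pi}.$$
We have $\mathrm{Cov}(D,D_N)=a+v$ and $\mathrm{Cov}(D,D_1)=1+av$. The covariance matrices of $(D,D_N)$ and $(D,D_1)$ both have determinant $b^2(1+2v)$. The cotangent of each angle is the covariance divided by the square root of the determinant. Hence
$$\cot\vartheta_1-\cot\vartheta_N=\frac{(1+av)-(a+v)}{b\sqrt{1+2v}}=\frac{1-v}{\sqrt{1+2v}}>0.$$
Thus $\vartheta_N>\vartheta_1$, and $P[\hat Q_{N,3}>\hat Q_{1,3}]<1/2$. Since ties have probability zero, (1) fails. *QED.*
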